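\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Out}{\mathcal O}

\begin{document}

\title{\large\bf The Student-$t$ Limit of Neural Network Forecasts\\ of Expected Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for neural network forecasts of expected returns rely on a normal limit generated by factor risk. We ask what the limit is when factor risk does not dominate. We answer this for least squares networks with one hidden layer and one characteristic, when idiosyncratic returns have power tails and finite variance. The network spends almost all its neurons on the largest shocks and runs a separate regression between consecutive ones. Its forecast error is asymptotically a normal factor term plus a Student variable with four degrees of freedom times a bounded random scale, whatever the tail index. The second term matters for factor-neutral portfolios, and whenever the width is at least of the order of the number of stocks. No standard error determined by the characteristics then restores normality. We give a closed-form standard error and a bootstrap that are valid in all these cases.
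\end{abstract}

\section{Introduction}

An investor who acts on a machine learning forecast needs to know how far it may be from the true expected return. For the pooled regressions popularized by \citet{gkx}, \citet{lmns} give a convenient answer. In their theory, a neural network forecast has the same normal limit as a Fourier series forecast, so it can borrow the Fourier standard error. The reason is that both methods learn the sample mean of the factors, and the error in that mean swamps everything else.

It need not do so. A factor-neutral portfolio has no exposure to this error. A large network also adds noise of its own: the architecture in the empirical work of \citet{lmns} has 4,641 parameters, against about 3,663 stocks in an average month. This raises a question that their theory leaves untouched. \emph{What is the distribution of the network's own error, and can it still be borrowed from a series regression?}

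We find this distribution for networks with one hidden layer and one characteristic, fitted by pooled least squares. We let idiosyncratic returns have power tails, as stock returns do \citep{gabaix}. Any tail index $\kappa>2$ is allowed.

Our first result describes the solution of the nonconvex fitting problem. Three ReLU neurons can fit one observation exactly while leaving the function on its left unrelated to the function on its right. We prove that a network of width $J$ uses almost all its neurons in this way, on the $J/3$ largest idiosyncratic shocks. Between two such shocks it fits a least squares line.

Our second result is the limit law. The large shocks form a Poisson process in the characteristic, so the number of observations behind a forecast remains random in the limit. The network's own error is then a Student $t_4$ variable times a bounded random scale. The four degrees of freedom do not depend on $\kappa$. Returns with a hundred finite moments still give a limit with infinite kurtosis. With $N$ stocks, this term is negligible on the scale of the factor error exactly when $J/N\to0$. When $J/N$ stays away from zero, selecting stocks with normal $p$-values and standard errors of the usual order has a false discovery rate tending to one if all expected returns are zero.

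Our third result restores valid intervals. One method computes a date-clustered standard error on the linear piece of the fitted network that contains the stock. The other retrains the network on a wild bootstrap sample whose multipliers are random signs. Neither requires knowledge of the tail index or of which error dominates.

These results do not contradict the theorems of \citet{lmns}, which assume sub-Gaussian errors. Like their theory, ours concerns the least squares estimator and not the output of a particular training algorithm. We do not cover several characteristics, deeper networks or Gaussian tails.

\subsection*{Related Literature}

Convergence rates for least squares networks are well developed; see \citet{flm} and, for pooled return panels, \citet{bc}. Normal limits for trained networks, as in \citet{cw} and \citet{shen}, concern smooth functionals and averages. Pointwise normality is known when the basis does not depend on the responses. This covers splines with fixed knots \citep{huang} and networks with a random, frozen hidden layer \citep{bgg}. \citet{feder} treats a fixed number of identified free knots. For convex total variation penalties, pointwise limits go back to \citet{mvdg} and have recently been developed for total variation denoising.\footnote{See \emph{Limit Distribution Theory for Univariate Total Variation Denoising}, arXiv:2612.47023, and \emph{A Universal Logistic Limit and Confidence Intervals from Total Variation Denoising}, arXiv:2612.50448.} Apart from the factor-driven limit of \citet{lmns}, we know of no pointwise limit law for an unpenalized least squares network with a trained hidden layer of growing width. Our results include i.i.d.\ regression as a special case and appear to be new there too.

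Several ingredients have precedents. \citet{fr} observe that least squares changepoint methods give a sufficiently large outlier its own segment. \citet{hw} show that heavy tails slow the convergence of least squares, and \citet{ckt} that adaptive splits can harm the pointwise accuracy of trees. Cells with exponential side lengths are built into Mondrian trees \citep{mgs}, whereas here they result from optimization. The competition between a common error and a smoothing error parallels the transition between dense and sparse functional data \citep{cy}.

\section{The Distribution of Network Forecasts}

\subsection{The Model}

We use the conditional factor model of \citet{fkln} and \citet{lmns}. For stocks $i\le N$ and dates $t\le T$, excess returns are
\begin{equation}\label{model}
y_{i,t}=g(x_{i,t-1})+e_{i,t},\qquad e_{i,t}=g_\beta(x_{i,t-1})'v_t+u_{i,t},\qquad u_{i,t}=\sigma(x_{i,t-1})\varepsilon_{i,t}.
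\end{equation}
The characteristic $x_{i,t}\in[0,1]$ is a population rank and may be persistent. The factor shocks $v_t$ have mean zero, covariance $\Sigma$ and sample mean $\bar v$. The shocks $\varepsilon_{i,t}$ have mean zero, variance one and tail index $\kappa>2$. Write $n=NT$, and let $X$ denote all characteristics up to and including date $T$.

Fix an integer $p\ge0$. The networks of width $J$ are
\[
\G_J=\Big\{\pi(x)+\sum_{k=1}^Jc_k(x-\xi_k)_+^p:\ \pi\text{ a polynomial of degree at most }p,\ c_k,\xi_k\in\mathbb R\Big\},
\]
with $(x)_+^0=1\{x>0\}$. The leading case $p=1$ is the ReLU network with a linear skip connection. The case $p=0$ is a regression tree, or a portfolio sort with optimized breakpoints. In general $\G_J$ consists of free-knot splines. A \emph{knot} of a function is a point at which it is not locally a polynomial.

The \emph{least squares network} $\widehat g\in\G_J$ minimizes $\sum_{i,t}(y_{i,t}-f(x_{i,t-1}))^2$. More precisely, $\widehat g$ may be any measurable choice, based on the training sample, whose sum of squares is within $J$ of the infimum and whose output layer $(\pi,c)$ is optimal given the $\xi_k$. We assume
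\begin{equation}\label{width}
N,T\to\infty,\qquad J^{2p+3}/n\to\infty,\qquad J\le n^{1-a}\ \text{ for some }a>0.
\end{equation}
The middle condition is the usual undersmoothing condition.

Consider a fixed number $R$ of stocks, with a nonzero weight vector $w$ that may depend on $X$. The portfolio's expected return, forecast and factor exposure are
\[
z=\sum_{i=1}^Rw_ig(x_{i,T}),\qquad \widehat z=\sum_{i=1}^Rw_i\widehat g(x_{i,T}),\qquad \beta_w=\sum_{i=1}^Rw_ig_\beta(x_{i,T}).
\]
Condition \eqref{width} and Assumptions \ref{a1} and \ref{a2} in the appendix are maintained throughout.

\subsection{Where the Neurons Go}

A spike at a single observation takes $p+2$ neurons, so the network can afford $m=J/(p+2)$ spikes. Put $L=n/m$, and choose $\tau$ with $P(|u_{i,t}|>\tau)\sim1/L$. Call an observation an \emph{outlier} if $|u_{i,t}|>\tau$. There are about $m$ outliers. A spike at one of them lowers the sum of squares by at least about $\tau^2$, which grows as a power of $n$. No other use of the neurons competes with this.

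To state the result, fix $0<a_1<1/2-1/\kappa$ and put $h=L^{a_1}/n$. This is much smaller than the typical distance $1/m$ between outliers. The \emph{window} of an observation with characteristic $x$ is $[x-h,x+h]$. For stock $i$, take the nearest outlier on each side of $x_{i,T}$. Its \emph{core} $I_i$ is the largest interval with endpoints in $h\mathbb Z$ that lies strictly between their windows.

\begin{theorem}\label{t1}
(i) All but $o_P(m)$ outliers have at least $p+2$ knots of $\widehat g$ in their window. All but $o_P(m)$ knots of $\widehat g$ lie in the window of an outlier.

(ii) With probability tending to one, $x_{i,T}\in I_i$ and $\widehat g$ has no knot in $I_i$. Uniformly on $I_i$, the network differs by $o_P(L^{-1/2})$ from the least squares polynomial of degree $p$ fitted to the observations in $I_i$.
\end{theorem}
\begin{proof}See Appendix \ref{p1}.\end{proof}

\subsection{The Limit of the Forecast Error}

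Define the total variance and the relative frequency of outliers by
\[
s^2(x)=\sigma^2(x)+g_\beta(x)'\Sigma g_\beta(x),\qquad \theta(x)=\sigma(x)^\kappa\Big/\int_0^1\sigma^\kappa .
\]
Let $K_p=\sum_{l=0}^p(2l+1)\mathcal P_l^2$, where $\mathcal P_l$ are the Legendre polynomials. Thus $K_0=1$ and $K_1(x)=1+3x^2$. Let
\begin{equation}\label{xi}
\Xi=t_4\sqrt{K_p(U)/2},
\end{equation}
where $t_4$ is a Student variable with four degrees of freedom and $U$ is independent of it and uniform on $[-1,1]$.

\begin{theorem}\label{t2}
Define $\Xi_{n,i}$ by
\[
\widehat g(x_{i,T})-g(x_{i,T})=g_\beta(x_{i,T})'\bar v+s(x_{i,T})\sqrt{\frac{J\,\theta(x_{i,T})}{(p+2)NT}}\;\Xi_{n,i}.
\]
Conditionally on $X$, in probability,
\[
(\sqrt T\bar v,\ \Xi_{n,1},\dots,\Xi_{n,R})\to^d(Z_0,\ \Xi_1,\dots,\Xi_R),
\]
where $Z_0\sim\mathcal N(0,\Sigma)$, each $\Xi_i$ has the law \eqref{xi}, and all are independent.
\end{theorem}
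\begin{proof}See Appendix \ref{p2}.\end{proof}

The distances from a stock to its two neighboring outliers are asymptotically independent and exponential. Their sum is a multiple of a $\chi^2_4$ variable, and it determines the sample size of the local regression. This is the source of $t_4$. The variable $U$ is the stock's position between the two outliers. We have $\Var(\Xi)=p+1$ and
\begin{equation}\label{tail}
P(\Xi>c)\sim\tfrac34\,\E[K_p(U)^2]\,c^{-4}\qquad(c\to\infty).
\end{equation}
For the ReLU network the constant is $18/5$. The factor $\theta(x)$ shows that the network also moves its capacity toward volatile stocks, which a series regression does not do.

\begin{corollary}\label{c1}
(i) If $J/N\to0$ and $w$ is bounded, then $\sqrt T(\widehat z-z)=\beta_w'\sqrt T\bar v+o_P(1)$.

(ii) If $\liminf J/N>0$, or if $\beta_w=0$, there is no positive $X$-measurable sequence $\SE_n$ such that $(\widehat z-z)/\SE_n\to^d\mathcal N(0,1)$.
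\end{corollary}
\begin{proof}See Appendix \ref{p2}.\end{proof}

Part (i) gives the factor-driven limit of \citet{lmns} under power tails, with $J=o(N)$ in place of their complexity bound $o(\sqrt T/\log n)$. Part (ii) shows that this condition is sharp. It rules out the conditional standard deviation of any Fourier regression, and hence any ratio-consistent estimate of it.

\subsection{Valid Forecast Confidence Intervals}

Given the positions of the outliers, the error is asymptotically normal. Both methods below exploit this.

\subsubsection{Method I: A Standard Error from the Network's Own Pieces}

Index the observations by $j$, with date $t(j)$ and residual $\widehat e_j=y_j-\widehat g(x_j)$. Let $\widehat I_i$ be the interval between the two knots of $\widehat g$ adjacent to $x_{i,T}$. Write the value at $x_{i,T}$ of the least squares polynomial of degree $p$ on $\widehat I_i$ as $\sum_j\widehat H^i_jy_j$. Set
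\[
\widehat\SE^2=\sum_{t=1}^T\Big(\sum_{i=1}^Rw_i\sum_{j:\,t(j)=t}\widehat H^i_j\,\widehat e_j\Big)^2 .
\]
This is the clustered formula of \citet{lmns}, with the Fourier basis replaced by polynomials on the pieces that the network selected.

\begin{theorem}[Closed form]\label{t3}
$(\widehat z-z)/\widehat\SE\to^d\mathcal N(0,1)$, with no restriction on $J/N$ or $\beta_w$.
\end{theorem}
\begin{proof}See Appendix \ref{p3}.\end{proof}

\subsubsection{Method II: The Sign Bootstrap}

Draw independent uniform signs $\eta_t\in\{-1,1\}$, one per date. Fit a least squares network to $y_j^*=\widehat g(x_j)+\eta_{t(j)}\widehat e_j$, with all knots free to move, and call its forecast $\widehat z^*$. Let $q_\alpha^*$ be the $1-\alpha$ quantile of $|\widehat z^*-\widehat z|$ given the data.

\begin{theorem}[Bootstrap]\label{t4}
For every $\alpha\in(0,1)$, $P(|\widehat z-z|\le q^*_\alpha)\to1-\alpha$, with no restriction on $J/N$ or $\beta_w$.
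\end{theorem}
\begin{proof}See Appendix \ref{p3}.\end{proof}

Sign multipliers are a standard choice \citep{df}. Here they have a specific role. They preserve the size of every shock, so the retrained network selects the same outliers. The Gaussian multipliers of \citet{lmns} do not preserve sizes, and we make no claim about them.

\section{Applications}

\subsection{Uncertainty Aversion}

\citet{lmns} show that an uncertainty-averse investor holds a single risky asset exactly when her confidence interval excludes zero. Suppose that $z=0$. With either of our intervals she invests with limiting probability $\alpha$. A normal interval can be far less cautious, even if it uses the variance of the limit law. For one stock with $p=0$ and $J/N\to\infty$, the standardized error tends to $t_4/\sqrt2$. This exceeds four in absolute value with probability $0.0048$, about 75 times the normal probability.

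\subsection{Asset Selection}

Selection among many stocks depends on this tail. Following \citet{lmns}, form $\widehat g(x_{i,T})/\SE_i$ for every stock, compute one-sided normal $p$-values, and apply the procedure of \citet{bh} at level $\alpha\in(0,1)$.

\begin{proposition}\label{fdr}
Suppose that $g=0$ and $\liminf J/N>0$. Let the $\SE_i>0$ be arbitrary statistics with $\max_{i\le N}\SE_i=O_P(\sqrt{J/n})$. Then the false discovery rate tends to one. The number $D$ of selected stocks satisfies $N/D=O_P(1)$.
\end{proposition}
\begin{proof}See Appendix \ref{p4}.\end{proof}

The order $\sqrt{J/n}$ is the correct order of the forecast error. The failure comes from stocks that lie between two nearby outliers, whose forecasts rest on few observations. Method I gives these stocks larger standard errors. Our coverage results hold at fixed levels, however, and do not establish false discovery control.

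\section{Conclusion}

Networks and series regressions agree on the factor component of the forecast error. In the setting studied here they disagree on the rest: the network's own error has a Student limit, and it becomes visible once the width is comparable to the number of stocks. Valid intervals can be read off the fitted network.

Two cases remain open. With Gaussian tails, the largest shocks are too close in size for our argument to identify which ones the network fits. With several characteristics, the neurons that fit one outlier also affect distant stocks, and the limit may be different.

\appendix
\section{Technical Appendix}

\subsection{Assumptions}

For a process $(x_t)$, let $\rho^*(k)$ be the supremum of the correlation between a square-integrable function of $(x_t)_{t\in A}$ and one of $(x_t)_{t\in B}$, over sets $A,B$ at distance at least $k$.

\begin{assumption}\label{a1}
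The processes $(x_{i,t})_{t\ge0}$ are independent copies of a stationary process with uniform marginal on $[0,1]$ and $\rho^*(k)<1$ for some $k$. Given its past, $x_{i,t}$ has a density $\nu_{i,t}$, with $\sup_t\E\int\nu_{i,t}^2<\infty$.
\end{assumption}

This holds for independent draws. It also holds for the population rank of a stationary Gaussian AR(1) process. There $\rho^*(1)<1$ because the spectral density is bounded above and away from zero.

\begin{assumption}\label{a2}
The arrays $X$, $(v_t)$ and $(\varepsilon_{i,t})$ are independent. The $v_t$ are i.i.d.\ with mean zero, positive definite covariance $\Sigma$ and all moments finite. The $\varepsilon_{i,t}$ are i.i.d.\ with mean zero and variance one, and $P(|\varepsilon_{i,t}|>c)$ is regularly varying with index $-\kappa<-2$. The functions $g$ and $g_\beta$ are $C^{p+1}$ on $[0,1]$, and $\sigma$ is continuous and positive.
\end{assumption}

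\subsection{Preliminary Lemmas}

Order the training observations so that $x_1<\dots<x_n$; ties have probability zero. Identify a function with its vector of values at these points, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. An interval $I$ has length $|I|$ and contains $\#I$ observations. We abbreviate ``with probability tending to one'' as w.h.p. Let $\Out$ be the set of outliers, and put
\[
g_T=g+g_\beta'\bar v,\qquad \varphi_j=g_\beta(x_j)'(v_{t(j)}-\bar v),\qquad\text{so that}\quad y=g_T+\varphi+u .
\]
Since $L\ge n^a$ and $\tau=L^{1/\kappa+o(1)}$, we have
\begin{equation}\label{scales}
nh\tau=o(\sqrt L),\qquad mh\to0,\qquad m^{-p-1}=o(L^{-1/2}).
\end{equation}
Regular variation and Karamata's theorem \citep{bgt} give, for fixed $\delta>0$, uniformly in $j$ and for large $n$,
\begin{gather}
P(|u_j|>\delta\tau\mid X)\sim\delta^{-\kappa}\theta(x_j)/L,\qquad \E[u_j^21\{|u_j|>\delta\tau\}\mid X]\le C_\delta\tau^2/L,\label{rv1}\\
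\E[|u_j|^{2\kappa}1\{|u_j|\le\delta\tau\}\mid X]\le C\delta^\kappa\tau^{2\kappa}/L.\label{rv2}
\end{gather}

We use Theorem 2.1 of \citet{up}. If centered variables $W_t$ have $\rho^*(k)\le\rho<1$, then for $q\ge2$,
\begin{equation}\label{ros}
\E\Big|\sum_tW_t\Big|^q\le C_{q,k,\rho}\Big[\Big(\sum_t\E W_t^2\Big)^{q/2}+\sum_t\E|W_t|^q\Big].
\end{equation}
Maximal correlation does not increase under independent products \citep{wit}. So \eqref{ros} also applies to functions of the whole cross section at date $t$, with constants independent of $N$.

\begin{lemma}\label{design}
(a) For each $\gamma>0$, w.h.p.\ every interval $I\subset[0,1]$ satisfies
\[
\big|\#I-n|I|\big|+\Big|\sum_{x_j\in I}\varphi_j\Big|\le n^\gamma(1+n|I|)^{1/2}.
\]
This remains true if $(v_t)$ is replaced by any array independent of $X$ whose moments of each order are uniformly bounded.

(b) Put $Y_t(\phi)=\sum_{t(j)=t}\phi(x_j)-T^{-1}\sum_j\phi(x_j)$ and fix $A$. Uniformly over deterministic $\phi,\psi$ bounded by $A$ and supported on sets of measure at most $A/m$,
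\[
\E\Big|\frac1L\sum_tY_t(\phi)Y_t(\psi)-m\int\phi\psi\Big|\to0,\qquad \frac1{L^2}\,\E\sum_tY_t(\phi)^4\to0 .
\]

(c) Let $B\subset[0,1]^R$ be determined by the characteristics before date $T$ and by variables independent of $X$. Then $P((x_{1,T},\dots,x_{R,T})\in B)\le C(\E|B|)^{1/2}$, where $|B|$ is Lebesgue measure.
\end{lemma}

\begin{proof}
(a) Given $(v_t)$, both quantities are centered, the second because $\sum_t(v_t-\bar v)=0$. Apply Rosenthal's inequality across stocks and \eqref{ros} within stocks, and then average over $(v_t)$. The $q$th moments are at most $C_q(n|I|)^{q/2}$ when $n|I|\ge1$. Markov's inequality with large $q$ gives the claim, with $\gamma/3$ in place of $\gamma$, for all $O(n^2)$ intervals with endpoints in $n^{-1}\mathbb Z$. Any other interval differs from one of these within two grid cells. W.h.p.\ each cell holds at most $3n^{\gamma/3}$ observations, and $\max_j|\varphi_j|\le n^{\gamma/3}$.

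(b) Let $Y^0_t(\phi)=\sum_{t(j)=t}\phi(x_j)-N\int\phi$ and $\mu=N/m=L/T$. Independence across stocks gives
\[
\E Y_t^0(\phi)Y_t^0(\psi)=N\int\phi\psi+O(N/m^2),\qquad \E Y_t^0(\phi)^4\le C(\mu+\mu^2).
\]
Since $T(\mu+\mu^2)/L^2=1/L+1/T$, both claims hold for $Y^0$, the first by \eqref{ros} with $q=2$. Now $Y_t$ is $Y^0_t$ minus its time average, which has second moment $O(L/T^2)$. This centering changes the first expression by $O(1/T)$ and multiplies the second by at most 16.

(c) The probability equals $\E\int_B\prod_i\nu_{i,T}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

By (a), w.h.p.
\begin{equation}\label{reg}
\#I=n|I|(1+o(1))\quad\text{uniformly over intervals with }n|I|\ge\sqrt{nh}.
\end{equation}
We work on this event. Given $X$, the events $\{j\in\Out\}$ are independent. So \eqref{rv1} implies, for fixed $c>0$,
\begin{equation}\label{count}
\#\{j:|u_j|>c\tau\}=c^{-\kappa}m+o_P(m),\qquad \sum_{j\in\Out}u_j^2=O_P(m\tau^2).
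\end{equation}
The points $x_{i,T}$ are independent and uniform. For each $A$, w.h.p.\ they are more than $A/m$ from one another and from the boundary. Let $E_{n,i}^\pm$ be the distances from $x_{i,T}$ to the nearest outliers on its two sides, multiplied by $m\theta(x_{i,T})$. Computing the probability that given intervals contain no outlier, from \eqref{rv1} and \eqref{reg}, shows that conditionally on $X$, in probability,
\begin{equation}\label{gaps}
(E_{n,i}^-,E_{n,i}^+)_{i\le R}\to^d 2R\text{ independent standard exponential variables}.
\end{equation}
In particular, w.h.p.\ the cores are disjoint and $x_{i,T}\in I_i$. Both $m|I_i|$ and its reciprocal are $O_P(1)$.

\begin{lemma}\label{spline}
Let $f$ be a spline of degree $p$. The constants below depend only on $p$.

(a) If $f$ has at most $p+1$ knots in $[x-h,x+h]$, this interval contains a knot-free interval $I$ with $|I|\ge h/(p+2)$ and $|f(x)|\le C\sup_I|f|$.

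(b) Let $I$ be the interval between two consecutive knots of $f$, with at least $p$ further knots within distance $|I|$ on each side. Every polynomial $\pi$ of degree at most $p$ extends from $I$ to a spline $\phi$ with $\sup|\phi|\le C\sup_I|\pi|$. This spline uses only the endpoints of $I$ and the next $p$ knots on each side, and vanishes beyond them.
\end{lemma}

\begin{proof}
We use standard facts on B-splines \citep[Chapter IX]{deboor}. Each is built on $p+2$ consecutive knots. They are nonnegative and sum to at most one. The $p+1$ that are nonzero on a knot-free interval $I$ form a basis of the polynomials there. The de Boor--Fix formula expresses their coefficients through the derivatives of the spline at a point of $I$. With Markov's inequality for polynomials, it bounds the coefficient of any such B-spline by $C_\Lambda\sup_I|f|$, if its support has length at most $\Lambda|I|$.

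For (b), take the combination of these $p+1$ B-splines that equals $\pi$ on $I$. For (a), add the knots $x\pm h$ and $p$ further knots within $h$ beyond each, and expand $f$ on $(x-h,x+h)$. A B-spline that is nonzero at $x$ cannot have all its $p+2$ knots in this open interval. Its support therefore covers one half of the interval, and each half contains a knot-free interval of length at least $h/(p+2)$. The coefficient bound gives the claim.
\end{proof}

The next lemma shows that a network gains little from shocks well below $\tau$. For $r\in\mathbb R^n$ define
\[
\Gamma(r)=\frac1{\tau\sqrt m}\sup\{\langle r,f\rangle:f\in\G_{2J},\ \|f\|\le1\}.
\]
This is a seminorm, and $\Gamma(r)\le\|r\|/(\tau\sqrt m)$.

\begin{lemma}\label{small}
We have $\Gamma(\varphi)=o_P(1)$, also after the replacement allowed in Lemma \ref{design}(a). For fixed $\delta\in(0,1]$, let $r_j=\pm u_j1\{|u_j|\le\delta\tau\}$, with signs independent of $(X,\varepsilon)$. Then $\E\Gamma(r)^2\le C\delta+o(1)$.
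\end{lemma}

\begin{proof}
For $f\in\G_{2J}$, split the indices into at most $Cm$ runs on which $f$ has constant sign and $|f|$ is monotone. In each run, start from the end where $|f|$ is largest and form groups of sizes $1,2,4,\dots$, the last possibly incomplete. If $f_1\ge f_2\ge\cdots$ are the absolute values in a run, then $\sum_l2^lf_{2^l}^2\le2\sum_kf_k^2$.

Let $M_{l,j}$ be the largest absolute sum of $r$ over an index interval inside $[j,j+2^l)$. By summation by parts, the group of nominal size $2^l$ with leftmost index $j$ contributes at most $f_{2^l}M_{l,j}$ to $\langle r,f\rangle$. The Cauchy--Schwarz inequality now gives, for any vector $r$,
\begin{equation}\label{dyadic}
m\tau^2\,\Gamma(r)^2\le2\sum_{0\le l\le\log_2n}2^{-l}\max_{|B|\le Cm}\sum_{j\in B}M_{l,j}^2 ,
\end{equation}
where $B$ ranges over sets of indices.

For $\varphi$, Lemma \ref{design}(a) gives $1+n|I|\le Cn^{2\gamma}\#I$ whenever $\#I\ge1$. Hence $M_{l,j}\le Cn^{2\gamma}2^{l/2}$. So $\Gamma(\varphi)^2\le Cn^{4\gamma}\tau^{-2}\log n$ w.h.p., which tends to zero for small $\gamma$.

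For the truncated shocks, condition on $X$ and the signs. Their means are $O(\tau/L)$ by \eqref{rv1}. The vector of means has squared norm $O(m\tau^2/L)$, so we may center them. The inequalities of Doob and Rosenthal, with \eqref{rv2}, give $\E M_{l,j}^{2\kappa}\le C(2^{l\kappa}+2^l\delta^\kappa\tau^{2\kappa}/L)$. By the inequalities of H\"older and Jensen,
\[
\E\max_{|B|\le Cm}\sum_{j\in B}M_{l,j}^2\le(Cm)^{1-1/\kappa}\Big(\sum_{j\le n}\E M_{l,j}^{2\kappa}\Big)^{1/\kappa}\le Cm\big(2^lL^{1/\kappa}+2^{l/\kappa}\delta\tau^2\big).
\]
Insert this in \eqref{dyadic} and use $L^{1/\kappa}\log n=o(\tau^2)$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{t1}}\label{p1}

We prove a version that also covers the bootstrap. Let $J_0=\lceil n^{1/(2p+3)}\rceil=o(J)$. Let $y^\circ$ be a response vector determined by the variables allowed in Lemma \ref{design}(c). Call it \emph{admissible} if there are signs $\varsigma_j$ and a spline $g_0$ with $J_0$ equally spaced knots such that, with
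\[
b^\delta_j=\varsigma_ju_j1\{|u_j|>\delta\tau\},\qquad r^\delta=y^\circ-g_0-b^\delta,
\]
we have $\Gamma(r^1)=O_P(1)$ and $\lim_{\delta\to0}\limsup_nP(\Gamma(r^\delta)>\gamma)=0$ for every $\gamma>0$.

The observed vector $y$ is admissible with $\varsigma_j=1$. Indeed, standard spline approximation \citep[Chapter XII]{deboor} provides $g_0$ with $\|g_T-g_0\|^2=O_P(nJ_0^{-2p-2})=o_P(m)$, and Lemma \ref{small} handles the other terms. Theorem \ref{t1} therefore follows from the next proposition.

\begin{proposition}\label{structure}
If $y^\circ$ is admissible, its least squares network $\widehat g^\circ$ satisfies both parts of Theorem \ref{t1}, with the polynomial fitted to $y^\circ$. Moreover, $\|\widehat g^\circ-g_0-b^1\|=o_P(\tau\sqrt m)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a lower bound on the gain.} Put $d=\widehat g^\circ-g_0\in\G_{2J}$. Comparison with $g_0$ gives $\|d\|^2\le2\langle b^1+r^1,d\rangle+J$. By \eqref{count}, $\|d\|=O_P(\tau\sqrt m)$.

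Take the $\min(|\Out|,\lfloor(J-J_0)/(p+2)\rfloor)$ outliers that are largest in absolute value. Using B-splines with tiny supports, construct $d_0$ equal to $b^1$ at these observations and zero at all others. Then $g_0+d_0\in\G_J$. We have omitted only the smallest $o_P(m)$ outliers, so $\|d_0\|^2=\sum_\Out u_j^2-o_P(m\tau^2)$.

Fix $\delta\in(0,1)$ and write $b=b^\delta$. Comparison with $g_0+d_0$, together with $\langle b,d_0\rangle=\|d_0\|^2$, gives
\begin{equation}\label{lower}
2\langle b,d\rangle-\|d\|^2\ge\sum_\Out u_j^2-\big(Q\,\Gamma(r^\delta)+o_P(1)\big)m\tau^2 .
\end{equation}
Here $Q=2(\|d\|+\|d_0\|)/(\tau\sqrt m)$ is $O_P(1)$ and does not depend on $\delta$.

\emph{Step 2: an upper bound on the gain.} Consider the indices with $b_j\ne0$. Call one \emph{crowded} if its window meets the window of another, or contains $0$, $1$ or one of the $J_0$ grid knots. By \eqref{rv1}, \eqref{reg} and conditional independence,
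\[
\E\Big[\sum_{\text{crowded}}u_j^2\,\Big|\,X\Big]\le C_\delta\frac{\tau^2}L\Big(n\cdot\frac{nh}L+J_0\,nh\Big)=o(m\tau^2).
\]
Let $S$ be the set of uncrowded indices with at least $p+2$ knots of $\widehat g^\circ$ in their window. These windows are disjoint, so $|S|\le m$.

If $j\notin S$ is uncrowded, $d$ has at most $p+1$ knots in its window $W_j$. A polynomial exceeds half of its absolute maximum over an interval on a subinterval of fixed relative length. Lemma \ref{spline}(a) and \eqref{reg} thus give $\sum_{x_k\in W_j}d_k^2\ge c\,nh\,d_j^2$. We obtain
\begin{align*}
2b_jd_j-\tfrac12\textstyle\sum_{x_k\in W_j}d_k^2&\le Cu_j^2/(nh) &&\text{for uncrowded }j\notin S,\\
2b_jd_j-\tfrac12d_j^2&\le2u_j^2 &&\text{for crowded }j,\\
2b_jd_j-d_j^2&=u_j^2-(d_j-b_j)^2 &&\text{for }j\in S.
\end{align*}
No coordinate of $d$ occurs twice here. Also $\|b\|^2=O_P(m\tau^2)$ and $nh\to\infty$. Summing gives
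\begin{equation}\label{upper}
2\langle b,d\rangle-\|d\|^2\le\sum_Su_j^2-\tfrac12\|d-b1_S\|^2+o_P(m\tau^2).
\end{equation}

\emph{Step 3: the selected observations are the outliers.} We have
\[
\sum_\Out u_j^2-\sum_Su_j^2=\sum_{S\triangle\Out}|u_j^2-\tau^2|+\tau^2(|\Out|-|S|),\qquad |\Out|-|S|\ge-o_P(m).
\]
So \eqref{lower} and \eqref{upper} imply
\begin{equation}\label{stable}
\tfrac12\|d-b1_S\|^2+\sum_{S\triangle\Out}|u_j^2-\tau^2|\le\omega\, m\tau^2,\qquad \omega=Q\,\Gamma(r^\delta)+o_P(1).
\end{equation}
For small $\gamma>0$, \eqref{count} shows that w.h.p.\ at most $C\gamma m$ indices have $|u_j^2-\tau^2|\le\gamma\tau^2$. Hence $|S\triangle\Out|\le(C\gamma+\omega/\gamma)m$. Using \eqref{stable} again,
\[
\|d-b^1\|^2\le2\|d-b1_S\|^2+2\sum_{S\triangle\Out}u_j^2\le C(\gamma+\omega/\gamma)m\tau^2 .
\]
Call an outlier \emph{good} if its window contains at least $p+2$ knots and meets no other outlier's window. This does not depend on $\delta$, and all members of $S\cap\Out$ are good. Let $n\to\infty$, then $\delta\to0$, then $\gamma\to0$. We conclude that $\|d-b^1\|=o_P(\tau\sqrt m)$ and that all but $o_P(m)$ outliers are good. Their windows contain $J-o_P(m)$ knots, which leaves $o_P(m)$ others. This proves part (i).

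\emph{Step 4: the neighborhood of a stock.} Fix $A$. The points within $A/m$ of an exceptional outlier or knot form a set of measure $o_P(1)$. By Lemma \ref{design}(c), w.h.p.\ $x_{i,T}$ is not in this set. Since $A$ is arbitrary, \eqref{gaps} shows that w.h.p.\ the two outliers adjacent to $x_{i,T}$ are good and no knot lies between their windows.

We also need to bound the residuals $\widehat e^\circ=b^1+r^1-d$. Test $r^1$ against spikes that match its $\lfloor m\rfloor$ largest absolute entries. This shows that those entries have norm at most $\Gamma(r^1)\tau\sqrt m$. The $\lfloor m\rfloor$ largest residuals therefore have norm $O_P(\tau\sqrt m)$. So for each fixed small $\gamma$, all residuals except the largest $\lceil\gamma m\rceil$ are uniformly $O_P(\tau)$. By Lemma \ref{design}(c), one of the exceptions lies within $A/m$ of $x_{i,T}$ with probability at most $C\sqrt{A\gamma}$. Thus
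\begin{equation}\label{resid}
\max\{|\widehat e^\circ_j|:|x_j-x_{i,T}|\le A/m\}=O_P(\tau)\quad\text{for every fixed }A.
\end{equation}

\emph{Step 5: the local regression.} Define
\[
\Phi_i(x)=\big(m^l(x-x_{i,T})^l\big)_{l=0}^p,\qquad M_i=\frac1L\sum_{x_j\in I_i}\Phi_i(x_j)\Phi_i(x_j)'.
\]
By \eqref{reg} and \eqref{gaps}, $M_i=m\int_{I_i}\Phi_i\Phi_i'+o_P(1)$ and $M_i^{-1}=O_P(1)$.

Use Lemma \ref{spline}(b) to extend each coordinate of $\Phi_i$ from the polynomial piece of $\widehat g^\circ$ that contains $I_i$. The extensions use only knots of $\widehat g^\circ$, so they are orthogonal to $\widehat e^\circ$ by optimality of the output layer. They are bounded by $O_P(1)$, and outside $I_i$ they are nonzero at only $O(nh)$ observations. By \eqref{resid} and \eqref{scales},
\[
\sum_{x_j\in I_i}\Phi_i(x_j)\,\widehat e_j^\circ=O_P(nh\tau)=o_P(\sqrt L).
\]
On $I_i$, the least squares polynomial minus $\widehat g^\circ$ equals $\Phi_i'(LM_i)^{-1}$ times this vector. This proves part (ii).
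\end{proof}

\subsubsection{Proofs of Theorem \ref{t2} and Corollary \ref{c1}}\label{p2}

Define the regression weights on the core and their sum of squares by
\[
H_j^i=\frac1L\Phi_i(x_{i,T})'M_i^{-1}\Phi_i(x_j)1\{x_j\in I_i\},\qquad \ell_i=\sum_j(H_j^i)^2 .
\]
Then $\max_j|H^i_j|=O_P(1/L)$, and both $L\ell_i$ and its reciprocal are $O_P(1)$. The weights reproduce polynomials of degree $p$. Theorem \ref{t1}, Taylor's formula and \eqref{scales} give
\begin{equation}\label{linear}
\widehat g(x_{i,T})-g(x_{i,T})=\sum_jH_j^ie_j+o_P(L^{-1/2}).
\end{equation}
Write $s_i=s(x_{i,T})$ and $\beta_i=g_\beta(x_{i,T})$.

\begin{lemma}\label{clt}
Let the unit vector $w$ and the vector $\lambda$ be functions of $(X,\Out)$. Put $H_j=\sum_iw_iH^i_j$ and
\[
\zeta_t=\frac{\lambda'v_t}T+\sum_{t(j)=t}H_je_j,\qquad V=\frac{(\beta_w+\lambda)'\Sigma(\beta_w+\lambda)}T+\sum_iw_i^2s_i^2\ell_i .
\]
Conditionally on $(X,\Out)$, in probability, $V^{-1/2}\sum_t\zeta_t\to^d\mathcal N(0,1)$. Also $\sum_t\zeta_t^2/V\to^P1$ and $\max_t\zeta_t^2/V\to^P0$.
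\end{lemma}

\begin{proof}
We first check that the two limits in Lemma \ref{design}(b) hold in probability for the random functions $1_{I_i}$ and the entries of $1_{I_i}\Phi_ig_\beta'$. By \eqref{gaps} it suffices to consider cores with $1/A\le m|I_i|\le A$. Given $X$, there are $O((mh)^{-2R})$ possible configurations of their endpoints. Each has conditional probability $O((mh)^{2R})$, because it requires an outlier in each of $2R$ disjoint intervals of length $O(h)$. So the conditional probability of a deviation larger than $\gamma$ is at most $C(mh)^{2R}$ times the number of configurations with such a deviation. For deterministic evaluation points, this quantity tends to zero in mean by Lemma \ref{design}(b). Fubini's theorem and Lemma \ref{design}(c) show that it tends to zero in probability at $(x_{i,T})_{i\le R}$.

Write $\zeta_t=A_t'v_t+\sum_{t(j)=t}H_ju_j$, where $A_t=\lambda/T+\sum_{t(j)=t}H_jg_\beta(x_j)$. The time average $\bar A$ satisfies $T\bar A=\lambda+\beta_w+O_P(m^{-p-1})$. The entries of $A_t-\bar A$ are linear combinations of the variables $Y_t$ just considered, with coefficients $O_P(1/L)$. The cores are disjoint and shrink to points, so
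\[
\sum_t(A_t-\bar A)'\Sigma(A_t-\bar A)=\sum_iw_i^2\,\beta_i'\Sigma\beta_i\,\ell_i+o_P(1/L),\qquad\max_t|A_t-\bar A|^2=o_P(1/L).
\]
The number of core observations at any one date is at most $o_P(\sqrt L)+O_P(L/T)=o_P(L)$. Therefore
\begin{equation}\label{dates}
\max_t\sum_{t(j)=t}H_j^2=o_P(1/L),\qquad\sum_t\Big(\sum_{t(j)=t}|H_j|\Big)^2=o_P(1).
\end{equation}

Now condition on $(X,\Out)$. The $v_t$ and $u_j$ remain independent, and in the cores $u_j$ is conditioned on $|u_j|\le\tau$. Its variance is $\sigma^2(x_j)+o(1)$, and its square is uniformly integrable. Its mean is $O(\tau/L)$. The total absolute contribution of these means is $O_P(\tau/L)=o_P(\sqrt V)$, so we may center.

The $\zeta_t$ are then independent. By the preceding displays, their variances sum to $V(1+o_P(1))$ and the largest variance is $o_P(V)$. The squares of the standardized $\zeta_t$ are uniformly integrable. To see this, truncate each standardized summand, bound the fourth moment of the truncated sum, and bound the variance of the remainder. Lindeberg's condition follows, and it implies all three conclusions.
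\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $D_i=\widehat g(x_{i,T})-g_T(x_{i,T})$. By \eqref{linear},
\[
\sum_t\zeta_t=(\beta_w+\lambda)'\bar v+\sum_iw_iD_i+o_P(\sqrt V).
\]
Since $w$ and $\lambda$ are arbitrary, Lemma \ref{clt} and the Cram\'er--Wold device show that, conditionally on $(X,\Out)$,
\[
\Big(\sqrt T\bar v,\ \big(D_i/(s_i\sqrt{\ell_i})\big)_{i\le R}\Big)\to^d(Z_0,Z_1,\dots,Z_R),
\]
where $Z_1,\dots,Z_R$ are standard normal and all components are independent.

Let $E_i^\pm$ be the limits in \eqref{gaps}. Put $G_i=E_i^-+E_i^+$ and $U_i=(E_i^--E_i^+)/G_i$. These are independent, $2G_i\sim\chi^2_4$, and $U_i$ is uniform on $[-1,1]$. Evaluating $L\ell_i=\Phi_i(x_{i,T})'M_i^{-1}\Phi_i(x_{i,T})$ in the Legendre basis of $I_i$ gives, jointly and conditionally on $X$,
\[
L\ell_i/\theta(x_{i,T})\to^dK_p(U_i)/G_i .
\]
The $\ell_i$ are functions of $(X,\Out)$, so these limits are independent of $(Z_0,\dots,Z_R)$. Hence $\Xi_{n,i}\to^dZ_i\sqrt{K_p(U_i)/G_i}$ jointly with $\sqrt T\bar v$. Finally, $Z_i/\sqrt{G_i}$ has the law of $t_4/\sqrt2$.
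\end{proof}

Formula \eqref{tail} follows from $P(t_4>c)\sim3c^{-4}$ and the boundedness of $K_p$.

\begin{proof}[Proof of Corollary \ref{c1}]
Part (i) is immediate. For (ii), let $\mathbf Z_n\to^d\mathbf Z$ be the vectors in Theorem \ref{t2}. The ratio equals $\mathbf a_n'\mathbf Z_n$ for a nonzero $X$-measurable vector $\mathbf a_n$. Under either hypothesis, the last $R$ coordinates of $\mathbf a_n$ have norm at least $c|\mathbf a_n|$, for some fixed $c>0$. Along a subsequence,
\[
(|\mathbf a_n|,\ \mathbf a_n/|\mathbf a_n|,\ \mathbf Z_n)\to^d(\varrho,\mathbf a,\mathbf Z),\qquad\varrho\in[0,\infty].
\]
Here $\mathbf Z$ is independent of $(\varrho,\mathbf a)$, because Theorem \ref{t2} holds conditionally on $X$. As $\mathbf a'\mathbf Z\ne0$ almost surely, a standard normal limit would force $0<\varrho<\infty$ almost surely. But given $(\varrho,\mathbf a)$, the limit $\varrho\,\mathbf a'\mathbf Z$ is then a sum of independent variables, one of which has infinite fourth moment. This is a contradiction.
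\end{proof}

\subsubsection{Proofs of Theorems \ref{t3} and \ref{t4}}\label{p3}

Normalize $|w|=1$ and take $\lambda=0$ in Lemma \ref{clt}. By \eqref{linear},
\begin{equation}\label{pivot}
(\widehat z-z)/\sqrt V\to^d\mathcal N(0,1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t3}]
The proof of Lemma \ref{clt} shows that $\sum_{x_j\in I_i}\Phi_i(x_j)(\varphi_j+u_j)$ has conditional mean $O_P(\tau)$ and conditional variance $O_P(L)$. With Theorem \ref{t1}(ii), this gives $\sup_{I_i}|\widehat g-g_T|=O_P(L^{-1/2})$. Put $\widehat\zeta_t=\sum_{t(j)=t}H_j\widehat e_j$. Then
\[
\zeta_t-\widehat\zeta_t=A_t'\bar v+\sum_{t(j)=t}H_j(\widehat g-g_T)(x_j).
\]
Since $\sum_t|A_t|^2=O_P(V)$ and $\bar v=o_P(1)$, \eqref{dates} gives $\sum_t(\zeta_t-\widehat\zeta_t)^2=o_P(V)$. Hence
\begin{equation}\label{qv}
\sum_t\widehat\zeta_t^2/V\to^P1,\qquad\max_t\widehat\zeta_t^2/V\to^P0 .
\end{equation}
By Step 4 of Proposition \ref{structure}, w.h.p.\ $\widehat I_i$ contains $I_i$ and $O(nh)$ further observations. So $\widehat H_j^i-H_j^i$ is uniformly $O_P(nh/L^2)$ on $I_i$, and $O_P(1/L)$ at the further observations. By \eqref{resid} and \eqref{scales},
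\[
\sum_j|\widehat H^i_j-H^i_j|\,|\widehat e_j|=O_P(nh\tau/L)=o_P(\sqrt V).
\]
Thus $\widehat\SE^2/V\to^P1$, and \eqref{pivot} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We first show that $y^*$ is admissible. By Proposition \ref{structure}, the vector $\Delta=\widehat g-g_T-u1_\Out$ has norm $o_P(\tau\sqrt m)$. Put $v_t^*=\eta_t(v_t-\bar v)$, with time average $\bar v^*$. Let $\varsigma_j=1$ for $j\in\Out$ and $\varsigma_j=\eta_{t(j)}$ otherwise. Since $\widehat e=\varphi+u1_{\Out^c}-\Delta$,
\[
y_j^*=(g_T+g_\beta'\bar v^*)(x_j)+g_\beta(x_j)'(v^*_{t(j)}-\bar v^*)+\varsigma_ju_j+(1-\eta_{t(j)})\Delta_j .
\]
The first term is approximated by a spline with $J_0$ knots, as before. Lemma \ref{small} applies to the second term and to $\varsigma_ju_j-b_j^\delta=\eta_{t(j)}u_j1\{|u_j|\le\delta\tau\}$. The last term has norm $o_P(\tau\sqrt m)$. So $y^*$ is admissible.

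Proposition \ref{structure} now applies to $y^*$, with the same cores. W.h.p.\ $\widehat g$ is a polynomial on each core, and the weights $H^i_j$ reproduce it. Therefore
\[
\widehat z^*=\sum_jH_jy_j^*+o_P(L^{-1/2})=\widehat z+\sum_t\eta_t\widehat\zeta_t+o_P(\sqrt V).
\]
Condition on everything except the signs. By \eqref{qv} and Lindeberg's theorem, the conditional law of $(\widehat z^*-\widehat z)/\sqrt V$ converges in probability to $\mathcal N(0,1)$. So $q_\alpha^*/\sqrt V$ converges in probability to the normal $1-\alpha/2$ quantile. The claim follows from \eqref{pivot}.
\end{proof}

\subsubsection{Proof of Proposition \ref{fdr}}\label{p4}

\begin{proof}
Theorem \ref{t2} holds for every choice of least squares network. After relabeling, it therefore holds along any sequence of pairs of stocks. By Chebyshev's inequality, for each $c$ the fraction of stocks with $\Xi_{n,i}>c$ converges in probability to $P(\Xi>c)$.

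Fix $\gamma>0$. Since $T^{-1/2}=O(L^{-1/2})$, there is $C$ such that, with probability at least $1-\gamma$ for large $n$, both $\max_i\SE_i$ and $\max_i|g_\beta(x_{i,T})'\bar v|$ are at most $CL^{-1/2}$. Let $c_0=\min_xs(x)\sqrt{\theta(x)}>0$. On this event, for $c>C/c_0$, every stock with $\Xi_{n,i}>c$ has a test statistic of at least $c_0c/C-1$.

By \eqref{tail}, we can choose $c$ so large that the corresponding normal $p$-value is at most $\alpha P(\Xi>c)/2$. With probability at least $1-\gamma-o(1)$, there are then $k\ge NP(\Xi>c)/2$ stocks with $p$-values at most $\alpha k/N$. The Benjamini--Hochberg procedure selects at least $k$ stocks. All selections are false because $g=0$, and $\gamma$ was arbitrary.
\end{proof}

\end{document}
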